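# A compact relaxation implying all pack and extended pack inequalities of the conic quadratic covering knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atamtürk and Bhardwaj (2015) described pack inequalities for the supermodular covering knapsack set, together with extensions that depend on a permutation of the pack. In the conic quadratic case they separate these inequalities heuristically. We ask whether one small linear program can enforce all of them, for every pack and every permutation.

The answer is yes. Consider a non-decreasing conic quadratic covering constraint with diagonal covariance and rational data on $n$ binary variables. We construct in polynomial time a relaxation, given by an extended formulation of size $n^{O(1)}$, that satisfies every valid inequality with 0–1 coefficients and arbitrary right-hand side. Size $n^{O(p^2)}$ suffices for coefficients in $\{0,\dots,p\}$. This holds although it is NP-hard to detect a pack inequality violated by $1/n$. If the square root is replaced by an arbitrary concave function, exponential size can be necessary.

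## 1. Introduction

Let $N=[n]:=\{1,\dots,n\}$. For $u,c\in\mathbb R^N_+$ and $d\in\mathbb R$, the *conic quadratic covering knapsack set* is

$$K:=\{x\in\{0,1\}^N:\ f(x)\ge d\},\qquad f(x):=u'x-\sqrt{c'x}.$$

It models a probabilistic covering constraint with independent normal coefficients, where $u_i$ is a mean and $c_i$ a scaled variance. The function $f$ is supermodular, and it is non-decreasing exactly when $u_i\ge\sqrt{c_i}$ for all $i$. We identify a set $S$ with its characteristic vector $\chi_S$, and write $v(S):=\sum_{i\in S}v_i$ and $\rho_i(S):=f(S\cup i)-f(S)$.

For non-decreasing $f$, Atamtürk and Bhardwaj [2] give three classes of valid inequalities. A *pack* is a set $P$ with $f(P)<d$, and its *pack inequality* is

$$x(N\setminus P)\ge 1. \tag{1}$$

For a permutation $\pi$ of $P$, let $U_\pi$ consist of the elements $\pi_j$ with $\rho_{\pi_j}(\{\pi_{j+1},\dots,\pi_{|P|}\})\ge\max_{i\notin P}\rho_i(N\setminus i)$. The *extended pack inequality* is

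$$x(N\setminus P)+x(U_\pi)\ge |U_\pi|+1. \tag{2}$$

Finally, a *lifted pack inequality* is a valid inequality of the form

$$x(N\setminus P)+\sum_{i\in P}\alpha_ix_i\ge 1+\alpha(P). \tag{3}$$

To use (2), one must choose first a pack and then a permutation. We ask whether these choices can be avoided altogether: *is there a small linear relaxation of $K$ that implies all inequalities (1) and (2) at once?*

Call an inequality $\alpha'x\ge\beta$ *$p$-bounded* if $\alpha\in\{0,\dots,p\}^N$. No bound is placed on $\beta$. An *extended formulation* of a polyhedron is a linear system that projects onto it, and its *size* is the number of its variables and constraints.

**Theorem 1.** *Let $u,c,d$ be rational, let $f$ be non-decreasing, and let $p\ge1$ be an integer. There is a polytope $Q_p$ with $K\subseteq Q_p\subseteq[0,1]^N$ such that*

(i) *every $p$-bounded inequality valid for $K$ is valid for $Q_p$;*

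(ii) *$Q_p$ has an extended formulation of size $n^{O(p^2)}$ with coefficients in $\{0,\pm1\}$, which can be computed in time $n^{O(p^2)}$ times a polynomial in the encoding length of $u,c,d$.*

In particular, $Q_1$ has polynomial size and satisfies (1) and (2) for all $P$ and $\pi$. The polytope $Q_p$ also satisfies every inequality (3) with lifting coefficients in $\{0,\dots,p\}$. The inequalities hold exactly, and the size bound does not depend on the magnitude of the data.

*Relevant literature.* For the linear knapsack set ($c=0$), inequalities (1) and (2) correspond to the classical cover and extended cover inequalities [3]. Both classes are NP-hard to separate [21, 9], and the convex hull has no polynomial-size extended formulation [23]. Bienstock et al. [8] separate inequalities with bounded coefficients for the linear covering knapsack up to an additive error. Eisenbrand et al. [11] give compact approximations of Gomory closures of linear packing problems.

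The closest results use monotone Boolean formulas, following a connection found by Hrubeš [18] and Göös et al. [16]. Bazzi et al. [5] use the circuits of Beimel and Weinreb [6] to obtain a relaxation of size $n^{O(\log n)}$ that implies the pack inequalities of a linear knapsack. Fiorini et al. [12] turn any monotone formula into such a relaxation. By iterating, they capture the inequalities of pitch at most $k$ of a linear knapsack in size $n^{O(k\log n)}$.

Two obstacles separate these results from Theorem 1. First, inequality (2) has pitch $|U_\pi|+1$, which can be linear in $n$. We therefore build formulas whose leaves are knapsack inequalities with small coefficients, and need no iteration. Second, the constraint is nonlinear, and squaring it produces coefficients of both signs. We therefore show how to remove negations from formulas for monotone functions of two nonnegative linear forms. We know of no earlier subexponential bound for $K$, even for (1) alone.

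*Outline.* Section 2 proves Theorem 1. Section 3 draws the consequences for separation and shows that direct separation of pack inequalities is hard even approximately. Section 4 shows that the theorem fails when the square root is replaced by an arbitrary concave function.

## 2. Polyhedral analysis

In this section $n\ge2$, the integer $p\ge1$ is given, and we assume the following.

(A.1) $u,c,d$ are rational and $c\ge0$.

(A.2) $u_i\ge\sqrt{c_i}$ for all $i\in N$.

We call a computation *efficient* if it meets the time bound of Theorem 1.

### 2.1. Decomposition into pieces

We first split $K$ into sets on which small exchanges of items can be compared consistently. The parametric treatment of the square root is standard (e.g. [19]).

**Definition 1.** A vector $v\in\{0,\pm1\}^N$ is *short* if it has at most $2p$ nonzero entries. A set $G\subseteq\mathbb R^2$ is a *quadratic up-set* if $G+\mathbb R^2_+=G$ and $G$ is a Boolean combination of at most six rational polynomial inequalities of degree at most two. A *piece* is a set

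$$\{x\in\{0,1\}^N:\ (a'x,b'x)\in G\},$$

where $G$ is a quadratic up-set, $a,b\in\mathbb Q^N_+$, and $(a'v)(b'v)\ge0$ for every short $v$.

**Proposition 2.** *$K$ is a union of $n^{O(p)}$ pieces, which can be computed efficiently.*

**Proof.** Let $w_i(s):=\max\{u_i-sc_i,0\}$. For $s>0$ define

$$K_s:=\Big\{x\in\{0,1\}^N: w(s)'x\ge d+\frac1{4s}\Big\},\qquad K_\infty:=\Big\{x\in\{0,1\}^N:\sum_{i:\,c_i=0}u_ix_i\ge d\Big\}.$$

Let $\bar s:=1+1/c_{\min}$, where $c_{\min}$ is the least positive $c_i$, or $1$ if $c=0$. We claim that

$$K=K_\infty\cup\bigcup_{0<s\le\bar s}K_s .$$

For $C\ge0$ we have $sC+1/(4s)\ge\sqrt C$, with equality if $C>0$ and $s=1/(2\sqrt C)$. Hence a point $x\in K$ with $c'x>0$ lies in $K_s$ for $s=1/(2\sqrt{c'x})\le\bar s$. A point of $K$ with $c'x=0$ lies in $K_\infty$.

Conversely, let $x\in K_s$, and obtain $\hat x\le x$ by dropping the items with $u_i<sc_i$. By (A.2),

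$$f(x)\ge f(\hat x)\ge (u-sc)'\hat x-\frac1{4s}\ge d.$$

Dropping the items with $c_i>0$ shows in the same way that $K_\infty\subseteq K$.

The set $K_\infty$ is a piece with $a=b$. Now cut $[0,\bar s]$ at the points $u_i/c_i$, so that $w(s)$ is affine on each interval. Cut each interval further at the zeros of the non-constant functions $w(s)'v$ with $v$ short. There are at most $(2n+1)^{2p}$ short vectors, so we obtain $n^{O(p)}$ intervals.

For such an interval $[s_0,s_1]$, put $a:=w(s_0)$ and $b:=w(s_1)$. Then $(a'v)(b'v)\ge0$ for all short $v$. Let $G$ be the set of pairs $(A,B)$ such that

$$4s\Big(\frac{s_1-s}{s_1-s_0}A+\frac{s-s_0}{s_1-s_0}B-d\Big)\ge1\quad\text{for some }s\in[s_0,s_1]. \tag{4}$$

Then $G+\mathbb R^2_+=G$, and the union of the sets $K_s$ over the interval is $\{x:(a'x,b'x)\in G\}$.

Write the bracket in (4) as $X-sY$, with $X$ and $Y$ affine in $(A,B)$. Condition (4) holds if and only if the inequality holds at $s_0$, or at $s_1$, or

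$$Y>0,\qquad 2s_0Y\le X\le 2s_1Y,\qquad X^2\ge Y.$$

Thus $G$ is a quadratic up-set. $\square$

### 2.2. Bounded inequalities on a piece

Fix a piece, let $w:=a+b$, and index the items so that $w_1\ge\dots\ge w_n$. For short $v$, the inequality $w'v\le0$ implies both $a'v\le0$ and $b'v\le0$. In particular, $a$ and $b$ are non-increasing.

**Definition 2.** A *frame* is a set $E\subseteq N$ with $1,n\in E$ and $|E|\le4p(p+1)+2$. Its *cone* $C_E$ consists of all $\mu\in\mathbb R^N$ such that $\mu_1\ge\dots\ge\mu_n\ge0$ and

$$\mu'v\le0\quad\text{for all short $v$ supported on $E$ with } w'v\le0 .$$

There are $n^{O(p^2)}$ frames, and $a,b\in C_E$ for each of them. The next lemma shows that, among the sets violating a $p$-bounded inequality, one is heaviest for a whole cone of weights. The zero-sum argument in its proof is classical (see [10]).

**Lemma 3.** *Let $\alpha\in\{0,\dots,p\}^N$ and $\beta>0$. There are a set $P$ with $\alpha(P)<\beta$ and a frame $E$ such that*

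$$\mu(S)\le\mu(P)\quad\text{for all }\mu\in C_E\text{ and all }S\subseteq N\text{ with }\alpha(S)<\beta .$$

**Proof.** Let $N_j:=\{i:\alpha_i=j\}$. Choose $P$ to maximize $w(P)$ subject to $\alpha(P)<\beta$. Since $w$ is non-increasing, we may take $P\cap N_j$ to be an initial segment of $N_j$ for each $j$. Let $E$ consist of $1$, $n$ and, for $j=0,\dots,p$, the last $2p$ elements of $P\cap N_j$ and the first $2p$ elements of $N_j\setminus P$. Where a set has fewer than $2p$ elements, take all of them.

Let $\alpha(S)<\beta$. List the numbers $\alpha_i$ for $i\in S\setminus P$ and $-\alpha_i$ for $i\in P\setminus S$. Append $|\alpha(S)-\alpha(P)|$ dummy entries, all $1$ or all $-1$, so that the list sums to zero.

Order the list by taking a negative entry when the current partial sum is positive, and a nonnegative entry otherwise. All partial sums then lie among the $2p$ integers in $(-p,p]$. So a nonempty list has a nonempty zero-sum block of at most $2p$ entries. Removing such a block and repeating, we partition the list into zero-sum groups of at most $2p$ entries.

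After discarding the dummies, this expresses $\chi_S-\chi_P$ as a sum of short vectors $v$ with disjoint supports. Each satisfies $\alpha'v\le\max\{0,\alpha(S)-\alpha(P)\}$, and therefore $\alpha(P)+\alpha'v<\beta$.

For each such $v$, let $\tilde v$ remove and add the same numbers of items in every $N_j$ as $v$ does, but let it remove the last items of $P\cap N_j$ and add the first items of $N_j\setminus P$. Then $\tilde v$ is short, is supported on $E$, and has $\alpha'\tilde v=\alpha'v$. The choice of $P$ gives $w'\tilde v\le0$. Hence $\mu'v\le\mu'\tilde v\le0$ for every $\mu\in C_E$. Summing over $v$ proves the lemma. $\square$

**Lemma 4.** *For every frame $E$, each of $a$ and $b$ is a nonnegative combination of at most $n^2$ integer vectors of $C_E$ with entries at most $n^{|E|}$. The combinations can be computed efficiently.*

**Proof.** Consider the cone in $\mathbb R^E$ defined by the conditions of Definition 2 restricted to $E$. It is pointed and its constraint matrix has entries $0,\pm1$. By Cramer's rule, its extreme rays are spanned by integer vectors with entries at most $|E|!\le n^{|E|}$. The constructive form of Carathéodory's theorem writes the restriction of $a$ to $E$ as $\sum_k\kappa_k\sigma^k$, with $\kappa\ge0$ and at most $|E|$ such vectors $\sigma^k$.

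For $i$ strictly between consecutive elements $e<e'$ of $E$, write $a_i=\tau_ia_e+(1-\tau_i)a_{e'}$, taking $\tau_i=0$ if $a_e=a_{e'}$. The numbers $\tau_i\in[0,1]$ are non-increasing between $e$ and $e'$.

For $\tau\in(0,1)$, extend $\sigma^k$ to $N$ by giving $i$ the value $\sigma^k_e$ if $\tau_i>\tau$, and $\sigma^k_{e'}$ otherwise. The extension $\mu^{k,\tau}$ lies in $C_E$ and takes at most $n$ values as $\tau$ varies. Moreover, $a=\sum_k\kappa_k\int_0^1\mu^{k,\tau}\,d\tau$. The same argument applies to $b$. $\square$

For $p=1$ one can simply use the characteristic vectors of the upper level sets of $a$ and $b$.

### 2.3. Formulas for two linear forms

**Definition 3.** A *formula* is a rooted tree whose inner nodes are labelled $\wedge$ or $\vee$ and whose leaves are statements or the constants true and false. Its *size* is its number of leaves. An *atom* in binary variables $z$ is a statement $[\mu'z\ge k]$, where $\mu$ is a nonnegative integer vector and $k$ is an integer. Its *weight* is $\|\mu\|_1$.

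The goal of this subsection is a small formula without negations for the condition $(a'z,b'z)\in G$, where $z\in\{0,1\}^m$ and $m\ge2$. We begin with a gadget that does not depend on $a$, $b$ or $G$. We describe it as a game in the manner of Karchmer and Wigderson [20]. The reweighting in Step 1 adapts the idea of binary search with unreliable answers, which goes back to Horstein [17].

For $1\le i\le m+1$ and $0\le k<i$, call $z$ *low* for $(i,k)$ if $z([i-1])=k$ and $z_i=0$. Call it *high* for $(i,k)$ if $z([i-1])=k$ and $z_i=1$. For $i=m+1$ the condition on $z_i$ is dropped.

**Lemma 5.** *In time $m^{O(1)}$ one can construct a formula $\Gamma$ whose leaves are constants, atoms of weight $m^{O(1)}$, and placeholders $\langle i,k\rangle$, with the following property. For every $z$ and every assignment of truth values to the placeholders,*

(i) *$\Gamma$ is true if all placeholders for which $z$ is low are true;*

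(ii) *$\Gamma$ is false if all placeholders for which $z$ is high are false.*

**Proof.** A referee who does not know $z$ questions two players. Each question names a vector $\mu\in\mathbb Z^m_+$ and asks for a specified function of $\mu'z$. It is *exact* if it asks for $\mu'z$ itself. Alice answers first, at a node labelled $\vee$, and then Bob answers, at a node labelled $\wedge$. The formula $\Gamma$ is the tree of all plays. A play is *stopped* in three situations.

(a) For some $\mu$, no integer in $[0,\|\mu\|_1]$ agrees with all answers of one player about $\mu$.

(b) The exact answers of one player violate a linear relation among the vectors concerned.

(c) Alice answers $k$ to an exact question about $\mu$, and Bob answers less than $k$.

In (a) and (b), the leaf is false if the offender is Alice and true if it is Bob. In (c), the leaf is $[\mu'z\ge k]$. Thus a stopped play ends at a true leaf if Alice is truthful about $z$, and at a false leaf if Bob is.

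After an exact question, let $\Delta(\mu)$ be Bob's answer minus Alice's. While the play is not stopped, $\Delta$ is nonnegative and respects linear relations. We design the questions so that every unstopped play reaches an index $i$ with $\Delta(\chi_{[i-1]})=0$ and with either $i=m+1$ or $\Delta(\chi_{\{i\}})=1$. Its leaf is then $\langle i,k\rangle$, where $k$ is the common answer about $\chi_{[i-1]}$. At this leaf $z$ is low if Alice is truthful, and high if Bob is. This gives (i) and (ii). Below we assume that the play has not been stopped.

*Step 1: search.* Ask exactly about $\chi_{[m]}$. If the answers agree, finish with $i=m+1$. Otherwise set $t:=0$, $r:=m$ and $\lambda^0:=\nu:=\chi_{[m]}$. Define

$$\omega_t:=m(5/4)^t,\qquad \Psi:=\sum_{j<r}\omega_t/\lambda^t_j .$$

While $\Psi>1/10$, do the following. Let $i<r$ be the least index with $\sum_{j\le i}\omega_t/\lambda_j^t\ge\Psi/2$. Let $\ell$ agree with $\lambda^t$ on $[i]$ and vanish elsewhere. Ask for $\lfloor \ell'z/\omega_t\rfloor \bmod 10$.

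- If the answers differ, set $r:=i$ and $\nu:=\ell$.
- If they agree, set $\lambda^{t+1}:=\lambda^t+\ell$ and increase $t$ by one.

In the first case $\Psi$ is at least halved. In the second it is multiplied by at most $\frac54\cdot\frac34=\frac{15}{16}$. Initially $\Psi<m^2$, so there are $O(\log m)$ rounds. If $T$ is the final value of $t$, then

$$\lambda^s\le\lambda^t\le2^{t-s}\lambda^s\quad(s\le t\le T),\qquad \lambda^T_j\ge10\,\omega_T\quad(j<r).$$

Ask exactly about $\chi_{[r-1]}$, $\chi_{\{r\}}$, $\nu$ and $\|\nu\|_\infty\chi_{[r]}-\nu$. The last vector is nonnegative because $\nu$ is supported on $[r]$. The players have already disagreed about $\nu$, so $\Delta(\nu)>0$. It follows that $\Delta(\chi_{[r-1]})+\Delta(\chi_{\{r\}})>0$. If $\Delta(\chi_{[r-1]})=0$, finish with $i=r$.

It remains to show that the referee can force a stop when $\Delta(\chi_{[r-1]})\ge1$. Let $\kappa:=\min_{j<r}\lambda^T_j$, and ask exactly about $\lambda^T$ and $\lambda^T-\kappa\chi_{[r-1]}$. Then

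$$\Delta(\lambda^0)\le\omega_0,\qquad \Delta(\lambda^T)\ge\kappa\ge10\,\omega_T. \tag{5}$$

In particular, $T\ge1$.

*Step 2: locating a jump.* Let $q_t:=\lfloor(\lambda^t)'z/\omega_t\rfloor\in[0,2^T]$ and $M_h:=10\cdot2^{2^h}$, so that $M_{h-1}$ divides $M_h$. Once $q_t$ has been asked modulo $M_h$ or a multiple of it, let $D^h_t\in[0,M_h)$ be Bob's answer minus Alice's, modulo $M_h$. Rule (a) makes this well defined.

Call a pair $s<t$ an *$h$-jump* if $D^h_s\le8$ and

$$\big(t=s+1\ \text{ and }\ D^h_t\ge9\big)\qquad\text{or}\qquad D^h_t\ge10\cdot2^{t-s}.$$

We claim the following. If $0<t-s\le2^h$ and $D^h_s\le8<D^h_t$, then the referee can find an $h$-jump in $[s,t]$ with at most three questions modulo each of $M_1,\dots,M_h$.

This is clear if $t=s+1$. Otherwise ask about the midpoint modulo $M_h$. One half $[s_1,t_1]$ of the interval has length at most $2^{h-1}$ and satisfies $D^h_{s_1}\le8<D^h_{t_1}$. Call $j\in[s_1,t_1]$ *large* if $D^h_j\ge M_{h-1}$. Every large $j$ forms an $h$-jump with $s_1$, so we are done if $t_1$ is large.

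If $t_1$ is not large, then $D^{h-1}=D^h$ at $s_1$ and $t_1$. By induction the referee finds an $(h-1)$-jump in $[s_1,t_1]$. Ask about both of its indices modulo $M_h$. Either one of them is large, or $D^h=D^{h-1}$ at both and the pair is an $h$-jump. This proves the claim.

*Step 3: forcing a stop.* Let $H:=\lceil\log_2T\rceil$, so that $M_H>2^T$. Whenever $D^H_t$ is defined and $\lambda^t$ has been asked exactly, Bob's value of $q_t$ exceeds Alice's by an integer in $[0,2^T]$. Hence

$$|D^H_t-\Delta(\lambda^t)/\omega_t|<1. \tag{6}$$

Ask for $q_0$ and $q_T$ modulo $M_H$. By (5) and (6), the claim applies to $[0,T]$ and yields an $H$-jump $s<t$. Ask exactly about $\lambda^s$, $\lambda^t$, $\lambda^t-\lambda^s$ and $2^{t-s}\lambda^s-\lambda^t$. If the play is still not stopped, then

$$\Delta(\lambda^s)<9\,\omega_s,\qquad \Delta(\lambda^t)\le2^{t-s}\Delta(\lambda^s).$$

By (6), $D^H_t<9\cdot2^{t-s}+1\le10\cdot 2^{t-s}$. So the jump has $t=s+1$ and $D^H_t\ge9$.

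Put $\ell:=\lambda^{s+1}-\lambda^s$. Then $0\le\Delta(\ell)\le\Delta(\lambda^s)<9\omega_s$, so the two players' values of $\lfloor\ell'z/\omega_s\rfloor$ differ by at most $9$. These values agreed modulo $10$ in Step 1. They are therefore equal, and $\Delta(\ell)<\omega_s$. Now $\Delta(\lambda^t)<10\,\omega_s=8\,\omega_t$, and (6) gives $D^H_t<9$. This contradiction shows that the play must stop.

*Size.* A play contains $O(\log m)$ questions with ten possible answers, and $O(1)$ questions modulo each $M_h$ with $h\le H$. We have $\prod_{h\le H}M_h=2^{O(T)}=m^{O(1)}$. The play also contains $O(1)$ exact questions, about vectors of weight at most $m2^T=m^{O(1)}$. So there are $m^{O(1)}$ plays, and the referee's decisions take polynomial time. $\square$

We also use two known facts.

(F1) An atom of weight at most $W\geq 2$ has an equivalent formula in the unnegated variables, constructible in time $W^{O(1)}$. This follows by feeding $\mu_j$ copies of each $z_j$ into the sorting network of depth $O(\log W)$ of Ajtai et al. [1].

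(F2) A rational inequality of degree at most two in $m$ binary variables has an equivalent formula of size $m^{O(1)}$ in these variables and their negations, constructible in polynomial time. Indeed, regard it as a linear inequality in the monomials. The algorithm of Frank and Tardos [13] gives an inequality with the same binary solutions and with integer coefficients of $m^{O(1)}$ bits. Iterated addition and comparison of such integers have explicit circuits of fan-in two and depth $O(\log m)$ [26].

**Proposition 6.** *Let $a,b\in\mathbb Q^m_+$ and let $G$ be a quadratic up-set. In polynomial time one can construct a formula of size $m^{O(1)}$ in the unnegated variables $z_1,\dots,z_m$ that is true exactly when $(a'z,b'z)\in G$.*

**Proof.** We first construct a formula $\Gamma_a$ with placeholders $\langle Z,k,\theta\rangle$, where $Z\subseteq[m]$ and $\theta\in\mathbb Q$. It will satisfy (i) and (ii) of Lemma 5, where $z$ is now called

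$$\text{low if } z(Z)=k\text{ and }\sum_{j\notin Z}a_jz_j\le\theta,\qquad \text{high if } z(Z)=k\text{ and }\sum_{j\notin Z}a_jz_j\ge\theta .$$

Order the variables so that $a_1\ge\dots\ge a_m$, and take $\Gamma$ from Lemma 5. If $i=m+1$ or $a_i=0$, replace $\langle i,k\rangle$ by $\langle[i-1],k,0\rangle$. Otherwise let $\eta:=a_i/m$. Put $\mu_j:=\lceil a_j/\eta\rceil\le m$ for $j>i$, and $\mu_j:=0$ for $j\le i$. Replace $\langle i,k\rangle$ by

$$\bigvee_{l=0}^{m^2}\Big([\mu'z\ge l]\ \wedge\ \langle[i-1],k,\eta l\rangle\Big).$$

If $z$ is low for $(i,k)$, then for $l=\mu'z$ the atom is true and $\sum_{j\ge i}a_jz_j\le\eta l$. This gives (i). If $z$ is high for $(i,k)$, then every $l$ whose atom is true satisfies

$$\sum_{j\ge i}a_jz_j\ge a_i+\eta(\mu'z-m)\ge\eta l .$$

This gives (ii). Construct $\Gamma_b$ in the same way, using the order of $b$.

Substitute a copy of $\Gamma_b$ for each placeholder of $\Gamma_a$. Each remaining placeholder now belongs to a pair $\langle Z_a,k_a,\theta_a\rangle$, $\langle Z_b,k_b,\theta_b\rangle$. For this pair consider the condition

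$$\Big(\theta_a+\sum_{j\in Z_a}a_jz_j,\ \ \theta_b+\sum_{j\in Z_b}b_jz_j\Big)\in G. \tag{7}$$

By (F2), it has a formula of size $m^{O(1)}$ in the literals $z_j$ and $\neg z_j$ with $j\in Z_a\cup Z_b$.

Following Berkowitz [7], replace $\neg z_j$ by $[z(Z_a\setminus j)\ge k_a]$ if $j\in Z_a$, and by $[z(Z_b\setminus j)\ge k_b]$ otherwise. This does not change the value when $z(Z_a)=k_a$ and $z(Z_b)=k_b$. Substitute the result for the placeholder.

Suppose that $(a'z,b'z)\in G$. Since $G$ is an up-set, (7) holds whenever $z$ is low for both placeholders. Applying (i) twice shows that the whole formula is true. If $(a'z,b'z)\notin G$, then (7) fails whenever $z$ is high for both, and applying (ii) twice shows that the formula is false. Finally, expand all atoms by (F1). $\square$

### 2.4. The formulation

Let $\Phi$ be a formula whose leaves are constants and atoms in $x$. Define a polytope $Q(\Phi)$ as follows. Replace each leaf by the convex hull of its binary solutions, each $\wedge$ by intersection, and each $\vee$ by the convex hull of the union. This is the construction of Fiorini et al. [12], with atoms in place of single variables.

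**Lemma 7.** *Let $\Phi$ have size $L$ and atoms of weight at most $W\ge1$.*

(i) *$Q(\Phi)$ contains every binary point at which $\Phi$ is true.*

(ii) *Suppose that $\Phi$ is false at $\chi_P$, and that for every atom of $\Phi$ false at $\chi_P$, all binary solutions of that atom satisfy $\alpha'x\ge\beta$. Then $\alpha'x\ge\beta$ is valid for $Q(\Phi)$.*

(iii) *$Q(\Phi)$ has an explicit extended formulation of size $O(LnW)$ with coefficients in $\{0,\pm1\}$.*

**Proof.** Part (i) follows by induction on the tree. For (ii), we show by induction that the inequality is valid for the polytope of every node that is false at $\chi_P$. For leaves this is the hypothesis, the constant false giving the empty set. A false $\wedge$-node has a false child, and all children of a false $\vee$-node are false.

For (iii), suppress nodes with one child and give each node its own variables $(x,\tau)$ with $\tau\ge0$. Set $\tau=1$ at the root. The variables of a $\wedge$-node equal those of each child. The variables of a $\vee$-node are the sum of those of its children, as in Balas [4].

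For a leaf $[\mu'x\ge k]$, use the network with nodes $(i,l)$, $0\le i\le n$, $0\le l\le W$, and with arcs from $(i-1,l)$ to $(i,l)$ and to $(i,l+\mu_i)$. Send $\tau$ units of flow from $(0,0)$ to the nodes $(n,l)$ with $l\ge k$. Let $x_i$ be the total flow on arcs of the second kind entering layer $i$. Constants are treated as atoms with $\mu=0$.

By path decomposition and induction, the subsystem at each node describes the cone over its polytope, which is $\{0\}$ if the polytope is empty. $\square$

**Proof of Theorem 1.** Fix a piece from Proposition 2 and a frame $E$. By Lemma 4 there are integer vectors $\mu^1,\dots,\mu^J\in C_E$, with $J\le2n^2$ and entries $n^{O(p^2)}$, such that

$$a=\sum_j\kappa_j\mu^j,\qquad b=\sum_j\bar\kappa_j\mu^j,\qquad \kappa,\bar\kappa\ge0 .$$

For $1\le k\le\|\mu^j\|_1$, let $z_{jk}$ be the truth value of the atom $[(\mu^j)'x\ge k]$. For binary $x$,

$$a'x=\sum_{j,k}\kappa_jz_{jk},\qquad b'x=\sum_{j,k}\bar\kappa_jz_{jk}.$$

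These are nonnegative linear forms in $n^{O(p^2)}$ binary variables. Proposition 6 therefore gives a formula $\Phi_E$ of size $n^{O(p^2)}$ that defines the piece and whose atoms all have coefficient vectors in $C_E$. Set

$$Q_p:=Q\Big(\bigvee_{\text{pieces}}\ \bigwedge_{\text{frames }E}\Phi_E\Big).$$

By Lemma 7, $K\subseteq Q_p\subseteq[0,1]^N$ and part (ii) of the theorem holds.

For part (i), let $\alpha'x\ge\beta$ be $p$-bounded and valid for $K$. We may assume $\beta>0$. Fix a piece, and take $P$ and $E$ from Lemma 3. Since $\alpha(P)<\beta$, the set $P$ is a pack, so $\Phi_E$ is false at $\chi_P$.

Let $[\mu'x\ge k]$ be an atom of $\Phi_E$ that is false at $\chi_P$. Every binary solution $\chi_S$ of this atom has $\mu(S)>\mu(P)$, and hence $\alpha(S)\ge\beta$ by Lemma 3. By Lemma 7(ii), the inequality is valid for $Q(\Phi_E)$, and so for the intersection over all frames. This holds for every piece, so the inequality is valid for $Q_p$. $\square$

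**Example.** The running example of [2] has $u=(1,\,2.5,\,3,\,3)$, $c=(0,0,1,1)$ and $d=5.5$. All pairs are packs and all triples are feasible, so

$$\operatorname{conv}(K)=\{x\in[0,1]^4:x(N)\ge3\}.$$

This facet is not an extended pack inequality. That would require $U_\pi=P$ for a pair $P$, but the last element of $\pi$ always fails the test. For $P=\{3,4\}$ the test compares $2$ with $2.5$. For any other pair it compares at most $2.5$ with $4-\sqrt2$. The facet is $1$-bounded, however, so $Q_1=\operatorname{conv}(K)$.

## 3. Separation

Theorem 1 gives a substitute for the separation heuristic of [2] that never overlooks a violated inequality (1) or (2).

**Corollary 8.** *Assume* (A.1) *and* (A.2), *and fix $p$. Given a rational point $\bar x$, one can in polynomial time either find a valid inequality for $K$ that $\bar x$ violates, or certify that $\bar x$ satisfies every valid $p$-bounded inequality.*

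**Proof.** Fix $x=\bar x$ in the formulation of $Q_p$. If the system is feasible, apply Theorem 1(i). Otherwise a Farkas certificate gives an inequality separating $\bar x$ from $Q_p\supseteq K$. $\square$

For a program with several constraints of this kind, one can intersect their polytopes $Q_1$. A single polynomial-size linear program then gives a bound at least as strong as all their pack and extended pack inequalities together.

The inequality returned in Corollary 8 need not be a pack inequality, and the next result shows that this freedom is needed unless $\mathcal P=\mathcal{NP}$. For a linear knapsack, rounding $\bar x$ and applying dynamic programming finds a violated pack inequality whenever one is violated by $1/n$. The conic quadratic case is harder.

**Proposition 9.** *Under* (A.1) *and* (A.2), *it is NP-hard to distinguish points that satisfy all pack inequalities from points that violate one by at least $1/n$. This holds even for points whose coordinates are all equal.*

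**Proof.** Given integers $\xi_1,\dots,\xi_n$, not all zero, and $1\le k<n$, it is NP-hard to decide whether some $k$-set $S$ has $\xi(S)=0$. This follows from the partition problem with equal cardinalities [14] by subtracting the mean and scaling. Let $t:=2k\sum_i|\xi_i|$ and

$$u_i:=4t+\xi_i,\qquad c_i:=\frac{t^2}{k}+2t\xi_i,\qquad d:=(4k-1)t+\frac1{3t}.$$

Then $0\le c_i\le2t^2$ and $u_i-\sqrt{c_i}\ge t$, so adding any item increases $f$ by at least $t$. For $|S|=k$ and $\zeta:=\xi(S)$ we have $|\zeta|\le t/2$ and

$$f(S)=(4k-1)t+\frac{\zeta^2}{t+\zeta+\sqrt{t^2+2t\zeta}} .$$

The denominator is positive and at most $3t$. Hence a $k$-set is a pack exactly when $\zeta=0$, and no larger set is a pack.

Let $\bar x_i:=1/(n-k+1)$ for all $i$. This point satisfies (1) for all packs with fewer than $k$ elements. It violates (1) by $1/(n-k+1)\ge 1/n$ for any pack with $k$ elements. $\square$

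## 4. General concave functions

The separation heuristic of [2] applies to all non-decreasing functions $u'x-g(c'x)$ with $c\ge0$ and $g$ concave and increasing. Theorem 1 does not extend to this whole class. A relaxation that implies the pack inequalities contains no infeasible binary point, and this alone can force exponential size. The proof is a counting argument in the spirit of Rothvoß [24], with an encoding of a parabola as in Kortenkamp et al. [22].

**Proposition 10.** *For $n=3m$ there are $u,c\ge0$, $d$, and a concave increasing $g$, with $u'x-g(c'x)$ non-decreasing, such that the following holds. If the binary points of a polyhedron $Q$ are exactly those with $u'x-g(c'x)\ge d$, then every extended formulation of $Q$ has size $\Omega(2^{n/9})$.*

**Proof.** Let $X:=\sum_{i=1}^m2^{i-1}x_i$ and $Y:=\sum_{j=1}^{2m}2^{j-1}x_{m+j}$. For a map $\epsilon:\{0,\dots,2^m-1\}\to\{0,1\}$ with $\epsilon(0)=0$, let $g$ be the piecewise linear function with

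$$g(X)=2^{m+1}X-X^2+\epsilon(X),\qquad X=0,\dots,2^m-1,$$

extended linearly to the right. Its first differences are positive and its second differences are nonpositive.

Take $c'x=X$, $u'x=2^{m+1}X+Y$ and $d=4^m-1$. Then $u'x-g(c'x)=Y+X^2-\epsilon(X)$ is non-decreasing. The binary point with given $X$ and with $Y=d-X^2$ is feasible exactly when $\epsilon(X)=0$. We thus obtain $2^{2^m-1}$ distinct feasible sets.

Consider systems $Ax+By\le b$ with $\sigma\ge n$ inequalities and $\sigma$ additional variables. By Farkas' lemma and Cramer's rule, solvability for a fixed binary $x$ is determined by the signs of the minors of $[B\ \ b-Ax]$. Over all binary $x$, these are $2^{O(\sigma)}$ polynomials of degree at most $\sigma$ in the $O(\sigma^2)$ entries of $A,B,b$.

By Warren's theorem [25], in the form given in [15], $M\ge l$ real polynomials of degree at most $D$ in $l$ variables take at most $(8eDM/l)^l$ sign patterns. So such systems define at most $2^{O(\sigma^3)}$ sets of binary points. To obtain all the sets above, we need $\sigma^3=\Omega(2^m)$. $\square$

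In conclusion, all pack and extended pack inequalities of a non-decreasing conic quadratic covering knapsack can be enforced together in polynomial size, although violated pack inequalities are hard to find. The degree of the polynomial is large, and the formulation is not intended for computation in its present form. We have not determined the size needed to imply all lifted pack inequalities (3), whose coefficients may grow with $n$.
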